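# Stagewise Training Reaches Statistical Accuracy in Polylogarithmically Many Passes for Nonsmooth Pairwise Losses and Any Convex Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Stagewise training aims to optimize an empirical risk up to its statistical accuracy at a cost linear in the sample size. That accuracy depends on both the regularizer and the data distribution. The guarantees of linear-cost methods depend instead on Euclidean norms or on a specially built mirror map, and they can be polynomially worse. We remove this gap for pairwise and pointwise learning with linear scores. The loss may be any Lipschitz convex function, including the hinge. The regularizer may be any convex function with compact domain, accessed through proximal steps or linear minimization. If the Rademacher complexity under the actual data distribution is at most $Am^{-\alpha}$ at every sample size $m\le n$, our algorithm reaches excess risk $O(An^{-\alpha})$ with $\tilde O(n)$ vector operations and $\tilde O(n)$ oracle calls. It needs no smoothness, strong convexity, norm bound or mirror map. The method uses non-static importance sampling, in which a pair is drawn according to how far its residual has recently moved. A stability bound for conditional gradient iterates shows that each pair is drawn only polylogarithmically often on average. For AUC maximization, we obtain the Rademacher guarantee of the all-pairs minimizer with nearly linear work.

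## 1 Introduction

AUC maximization, ranking and metric learning minimize a loss averaged over pairs of examples. There are quadratically many pairs, but the empirical risk approximates the true risk only up to a statistical accuracy $V_n$, so it need not be minimized more precisely than that [2]. Stagewise methods use this fact by solving a sequence of increasingly accurate problems [3, 4, 5].

AlQuabeh and Abdurahimov [1] combine stagewise training with proximal steps and sampling of oppositely labelled examples. They assume $V_n=O(n^{-\alpha})$ with $\alpha\le 1/2$, and they seek $V_n$-accuracy with $O(n)$ gradients for an arbitrary convex regularizer. Their analysis assumes smooth, strongly convex losses. They leave non-static importance sampling to future work.

The obstacle to this goal is that $V_n$ and the optimization error measure different things. A regularizer is chosen because it makes $V_n$ small for the data at hand. The proximal stochastic gradient bound involves only the Euclidean size of the features and of the domain, which can be far larger. One can sometimes repair this by designing a mirror map for a particular regularizer and distribution. It was not known, to our knowledge, whether a few passes over the data suffice in general.

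We show that they do. One algorithm reaches the distribution-specific accuracy $V_n$ in polylogarithmically many passes, for every Lipschitz convex loss and every convex regularizer with compact domain (Theorem 3). Table 1 compares it with earlier methods.

**Table 1.** Methods for Lipschitz convex losses and a general regularizer. A pass is $n$ vector operations. The number $B$ is the root-mean-square diameter of the scores, and $B^2/V_n^2$ can be of order $n$.

| Method | Access to regularizer | Accuracy guaranteed | Passes |
|---|---|---|---|
| Stochastic gradient [6] | projection or proximal step | Euclidean bound | $O(1)$ |
| Mirror descent [7] | tailored mirror map | worst-case sequential complexity | $O(1)$ |
| Random playout [10, 11] | optimization oracle | Rademacher complexity | order $n$ |
| Smoothed conditional gradient [13, 14] | linear minimization | $V_n$ | order $B^2/V_n^2$ |
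| This paper | proximal step or linear minimization | $V_n$ | $\mathrm{polylog}\,n$ |

### 1.1 Related work

Adaptive sample size methods were developed for smooth strongly convex problems in [3, 4] and extended to pairs in [5, 1]. Yang et al. [6] analyze stochastic gradient descent for pairwise losses, including nonsmooth ones, in Euclidean geometry.

Srebro, Sridharan and Tewari [7] show that a suitable mirror map attains nearly optimal online regret. This benchmark is a worst case over feature sequences, and the general construction of such a map in [8] takes time exponential in the dimension. Recent work on oracle complexity in general geometries [9] also concerns worst-case classes. Foster, Rakhlin and Sridharan [12] attain empirical Rademacher bounds when the norm has the UMD property and a Burkholder function is available. The methods of [10, 11] apply to general classes, but they form a fresh random sum of order $n$ terms at each of $n$ steps.

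Variance-reduced conditional gradient methods [15, 16, 17, 18] treat smooth losses. For example, [18] uses $\tilde O(n+\sqrt n/\varepsilon)$ gradients, with Euclidean constants. The method of [19] treats nonsmooth losses, also with Euclidean constants.

We borrow several tools. The dyadic gradient estimator for conditional gradient is due to Asi, Feldman, Koren and Talwar [20]. Sampling according to the difference of two iterates appears in [21]. Logarithmic smoothing, lazy weight updates on dyadic intervals and sampling through sketches come from robust interior point methods [22, 23, 24, 25]. There, the updates are paid for by the stability of Newton steps. We pay for them with a stability bound for conditional gradient steps, which needs no barrier for the regularizer and no linear systems.

### 1.2 Contributions

- We give a sampling rule whose gradient error is bounded by Rademacher averages of the given sample, whatever the iterates do (Proposition 1).
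- We prove a stability bound for conditional gradient iterates that holds at every time scale and limits the cost of this rule (Proposition 3).
- We deduce guarantees for every fixed data set (Theorems 1 and 2), for the true risk (Theorem 3) and for AUC maximization with imbalanced classes (Corollary 1).

Section 2 defines the problem and Section 3 presents the method. Section 4 treats AUC maximization and Section 5 concludes. All proofs are in the appendix.

## 2 Problem Definition

A pair of examples $(z,z')$ determines a feature vector $x\in\mathbb R^d$ and a scalar loss $\varphi$. In ranking, $x$ is the difference of the two inputs. In metric learning, it is the outer product of that difference with itself. The regularized risk is
$$R(w)=\mathbb E\,\varphi(\langle x,w\rangle)+\Omega(w).$$
Given $n\ge2$ pairs, the empirical risk is
$$R_n(w)=\frac1n\sum_{i=1}^n\varphi_i(\langle x_i,w\rangle)+\Omega(w).$$
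Splitting $2n$ independent examples into disjoint pairs gives $n$ independent terms. This is the usual reduction behind risk bounds for U-statistics [26]. Pointwise learning is a special case.

### 2.1 Assumptions and Notations

**Assumption 1 (Loss).** Each $\varphi_i$ is convex and $G$-Lipschitz, and its right derivative $\varphi_i'$ can be evaluated. Population losses are integrable.

**Assumption 2 (Regularizer).** The function $\Omega$ is convex and lower semicontinuous, with nonempty compact domain $K$. A deterministic oracle returns
$$\mathcal O(g)\in\arg\min_v\{\langle g,v\rangle+\Omega(v)\}.$$

A regularizer with unbounded domain is first restricted to a compact sublevel set containing a minimizer. A proximal oracle also suffices. For $u\in K$, the point $\mathrm{prox}_{\tau\Omega}(u-\tau g)$ is the answer of $\mathcal O$ for the regularizer $\Omega+\|\cdot-u\|_2^2/(2\tau)$. The added term is negligible for large $\tau$, and $\tau$ enters none of our operation counts.

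A *vector operation* is an inner product or a scaled addition in $\mathbb R^d$. We use exact real arithmetic. Oracle calls are counted separately.

Define the seminorm $\|g\|_K=\max_{w,w'\in K}\langle g,w-w'\rangle$, and let $\sigma_i$ be independent random signs. For independent copies $x_i$ of $x$, put
$$V_m=\frac1m\,\mathbb E\Big\|\sum_{i=1}^m\sigma_ix_i\Big\|_K .$$
This is twice the Rademacher complexity of the scores. The standard bound on the expected excess risk of the empirical minimizer is $GV_n$.

For a fixed sample, let $\delta_i$ be independent Bernoulli$(p)$ variables and put
$$W(p)=\frac1{n\sqrt p}\,\mathbb E_{\delta,\sigma}\Big\|\sum_{i=1}^n\delta_i\sigma_ix_i\Big\|_K .$$
Thus $W(1)$ is the empirical version of $V_n$, and $W(p)$ corresponds to $\sqrt p\,V_{pn}$.

The algorithm receives a number $B$ with
$$\frac1n\sum_i\langle x_i,w-w'\rangle^2\le B^2\qquad\text{for all }w,w'\in K, \tag{1}$$
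and a target accuracy $\varepsilon\in(0,B/2]$. We write
$$J=\lfloor\log_2(B^2/\varepsilon^2)\rfloor,\qquad \overline W=\frac1{J+1}\sum_{j=0}^JW(2^{-j}).$$

## 3 Methodology

We describe the method for $G=1$; the general case follows by dividing the objective by $G$. The parameters are
$$\ell=\lceil10\log_2(nB/\varepsilon)\rceil,\qquad\kappa=16\ell^4,\qquad\mu_s=2^{-s}B,\qquad T_s=4^{s+1}.$$
The last stage $S$ is the least index with $\mu_S\le\varepsilon/\ell$. For $t\ge1$, let $m(t)$ be the largest power of two dividing $t$.

The algorithm first replaces each loss by an absolute deviation from a random threshold $y_i$. It then smooths the absolute value by
$$\psi_\mu(r)=|r|-\mu\ln(1+|r|/\mu),\qquad\psi_\mu'(r)=\frac r{\mu+|r|},\qquad\psi_\mu''(r)=\frac\mu{(\mu+|r|)^2}.$$
With residuals $r_i(w)=\langle x_i,w\rangle-y_i$, write
$$f_\mu(w)=\frac1n\sum_i\psi_\mu(r_i(w)),\qquad F_\mu=f_\mu+\Omega,\qquad H(w)=\frac1n\sum_i|r_i(w)|+\Omega(w).$$

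**Algorithm 1. Stagewise training with non-static importance sampling**

1. Set $w=\mathcal O(0)$. Let $\mathcal J_i$ be the closed interval with centre $\langle x_i,w\rangle$ and radius $B\sqrt n$.
2. For each $i$, draw $U_i$ uniformly from $[-1,1]$. Let $y_i^\circ$ be the least $a\in\mathcal J_i$ with $\varphi_i'(a)\ge U_i$, or the right endpoint if there is none. Find $y_i\in\mathcal J_i$ within $\varepsilon$ of $y_i^\circ$ by bisection.
3. For $s=0,\dots,S$:
   - Set $\mu=\mu_s$, $T=T_s$, $\gamma=2/T$, $w_0=w$ and $g_0=\nabla f_\mu(w_0)$. Set the scales $b_i=\mu+|r_i(w_0)|$.
   - For $t=1,\dots,T$, set $w_t=(1-\gamma)w_{t-1}+\gamma\,\mathcal O(g_{t-1})$. Then, for $m=1,2,4,\dots,m(t)$ in this order:
     - **Sample.** Draw a set $I_{t,m}$ containing each $i$ independently with probability
     $$\pi_i=\min\Big\{1,\ \frac{\kappa m}T+\kappa z_i^2\Big\},\qquad z_i=\frac{\langle x_i,w_t-w_{t-m}\rangle}{b_i}. \tag{2}$$
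     - **Estimate.** If $m=m(t)$, put $c_i=\psi_\mu'(r_i(w_t))-\psi_\mu'(r_i(w_{t-m}))$ and
     $$g_t=g_{t-m}+\frac1n\sum_{i\in I_{t,m}}\frac{c_i}{\pi_i}x_i .$$
     - **Refresh.** Set $b_i=\mu+|r_i(w_t)|$ for every $i\in I_{t,m}$.
   - Set $w=w_T$.
4. Return $\hat w=w$.

Section 3.1 bounds the gradient error and explains how to sample without computing every $\pi_i$. Section 3.2 bounds the movement of the residuals. Sections 3.3 and 3.4 give the accuracy and the cost.

### 3.1 Non-static importance sampling

The random thresholds cost no more than the statistical accuracy.

**Lemma 1.** Any random point $\hat w\in K$ satisfies
$$\mathbb E\,R_n(\hat w)-\min R_n\le\mathbb E[H(\hat w)-\min H]+W(1)+2\varepsilon.$$

The smoothing is chosen so that its curvature detects relative changes of a residual, even far from zero. Put $\chi(r)=\operatorname{sign}(r)\ln(1+|r|/\mu)$ and define the metric
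$$\operatorname{dist}(r,r')=\min\{1,|\chi(r)-\chi(r')|\}.$$

**Lemma 2.** Let $\rho=|r'-r|/(\mu+|r|)$. Then:

- (a) $|\psi_\mu'(r')-\psi_\mu'(r)|\le2\rho$.
- (b) $\frac12\min\{1,\rho\}\le\operatorname{dist}(r,r')\le2\min\{1,\rho\}$.
- (c) $\psi_\mu(r')-\psi_\mu(r)-\psi_\mu'(r)(r'-r)\ge\frac\mu{16}\operatorname{dist}(r,r')^2$.

Within a stage, define the gradient error and the movement by
$$e_t=\|g_t-\nabla f_\mu(w_t)\|_K,\qquad Q(t,u)=\frac1n\sum_i\operatorname{dist}(r_i(w_t),r_i(w_u))^2 .$$

**Proposition 1.** Suppose the sets $I_{t,m}$ are drawn exactly according to (2). Then $\mathbb E\,e_t\le3\overline W$ at every step, and every draw satisfies
$$\sum_i\pi_i\le\kappa n\Big(\frac mT+9\,Q(t,t-m)\Big). \tag{3}$$

**Remark 1.** The probabilities in (2) are not normalized to a fixed batch size. This keeps the variance contributed by every pair below one common level. The error can therefore be compared with a uniform subsample of the actual data, rather than with its worst reweighting. The price is a random batch size.

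**Proposition 2.** There is a randomized data structure that implements the draws and the refreshes in Algorithm 1. It takes $O(n\ell^3)$ vector operations to build at each stage. Its run can be coupled with a run using exact draws so that the two agree with probability at least $1-2^{-4\ell}$. Until they disagree, a draw and its refresh cost $O(\ell^4(1+\sum_i\pi_i))$ vector operations in conditional expectation. In every case they cost $O(n\ell^4)$ in conditional expectation.

### 3.2 Stability of the residuals

A stage splits into $T/m$ blocks of length $m$. The next result bounds the total squared movement over these blocks by a quantity that does not depend on $m$. It holds for arbitrary gradient estimates.

**Proposition 3 (Stability).** In every stage, for every power of two $m\le T$,
$$\sum_{j=1}^{T/m}Q(jm,(j-1)m)\le1+\frac{128}\mu\Big(F_\mu(w_0)-\min F_\mu+2\gamma\sum_{t<T}e_t+\mu\Big).$$

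**Remark 2.** A bound using only the step size would let squared movement grow like $m^2$ within a block. Proposition 3 gives growth like $m$ on average. It also explains the need for stages: the bound is small only if a stage starts within $\tilde O(\mu)$ of optimal.

### 3.3 Convergence Analysis

**Theorem 1.** Under Assumptions 1 and 2, for every data set satisfying (1), Algorithm 1 with the sampler of Proposition 2 returns a point with
$$\mathbb E\,R_n(\hat w)-\min R_n\le G\big(6\varepsilon+4\overline W+W(1)\big).$$

### 3.4 Computational Complexity

**Theorem 2.** In the setting of Theorem 1, the algorithm makes $O(\ell^2B^2/\varepsilon^2)$ oracle calls and evaluates each $\varphi_i'$ only $O(\ell)$ times. Its expected number of vector operations is
$$O\Big(\ell^{11}\,n\Big(1+\frac{\overline W}\varepsilon\Big)+\ell^6\frac{B^2}{\varepsilon^2}\Big).$$

For random data, both $B$ and $\varepsilon$ can be set from the statistical accuracy. This gives the main result.

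**Theorem 3.** Let the $n$ pairs be independent and identically distributed, and let Assumptions 1 and 2 hold. Suppose that, for some $A>0$ and $\alpha\in[0,1/2]$,
$$V_m\le Am^{-\alpha}\qquad(1\le m\le n).$$
Run Algorithm 1 with $\varepsilon=An^{-\alpha}$ and $B=30\sqrt n\,\varepsilon$. With probability at least $9/10$,
$$R(\hat w)-\min R\le C\,GAn^{-\alpha},$$
and the run uses $O(n\log^{11}n)$ vector operations and $O(n\log^2n)$ oracle calls. All constants are absolute.

**Remark 3.** The hypothesis concerns only the distribution that generates the data.

- For standard Gaussian features, it holds for every $K$ with $\alpha=1/2$ and $A$ equal to twice the Gaussian width of $K$.
- Let $K=[-1,1]^d$, and let $x$ be the $j$th basis vector with probability $q_j\propto j^{-3}$. Then $V_m\le2\sum_j\sqrt{q_j/m}=O(m^{-1/2})$. Bounds that hold for all distributions on the same support cannot be below order $\min\{1,\sqrt{d/n}\}$.

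If an oracle call takes $\tilde O(d)$ time, the total running time is $\tilde O(nd)$, nearly linear in the size of a dense input.

## 4 AUC Maximization

### 4.1 Problem Formulation

We observe independent positives $x_1^+,\dots,x_{n_+}^+$ and negatives $x_1^-,\dots,x_{n_-}^-$, identically distributed within each class, with $2\le n_+\le n_-$. For a convex $G$-Lipschitz surrogate $\varphi$, put
$$R(w)=\mathbb E\,\varphi(\langle x^+-x^-,w\rangle)+\Omega(w),\qquad R_{\rm all}(w)=\frac1{n_+n_-}\sum_{i,j}\varphi(\langle x_i^+-x_j^-,w\rangle)+\Omega(w).$$
Let $V_m^+$ and $V_m^-$ be the complexities of the two class distributions.

As in [1], we use only opposite pairs. Let $n=n_+\lfloor n_-/n_+\rfloor$, and pair the first $n$ negatives with the positives in cyclic order.

### 4.2 Guarantee

**Corollary 1.** Suppose $V_m^\pm\le A_\pm m^{-\alpha}$ for $1\le m\le n_\pm$, where $\alpha\in[0,1/2]$. Run Algorithm 1 on these $n$ pairs with
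$$\varepsilon=\sqrt2\,(A_+n_+^{-\alpha}+A_-n_-^{-\alpha}),\qquad B=30\sqrt n\,\varepsilon.$$
With probability at least $9/10$, it uses $\tilde O(n_-)$ vector operations and oracle calls, and both $R(\hat w)-\min R$ and $R_{\rm all}(\hat w)-\min R_{\rm all}$ are at most
$$CG\Big(A_+n_+^{-\alpha}+A_-n_-^{-\alpha}+\frac{V_1^-}{\sqrt{n_+}}\Big).$$

The proof gives the same risk bound for the exact minimizer of $R_{\rm all}$. The complexity of the majority class is discounted by its own sample size, apart from the single-example term $V_1^-$.

## 5 Conclusions

For Lipschitz convex losses of linear scores, the distribution-specific Rademacher rate can be reached in polylogarithmically many passes for any convex regularizer with compact domain. Non-static importance sampling ties the gradient error to that rate, and stability of the residuals keeps the sampling cheap.

The result has limits. The logarithmic factors are large, and we report no experiments. The algorithm stores the data and takes a bound on the statistical accuracy as input. It does not attain localized rates faster than $V_n$. Finally, it needs a complexity bound at smaller sample sizes as well as at $n$, and we do not know whether a bound on $W(1)$ alone would suffice.

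## References

[1] H. AlQuabeh and A. Abdurahimov. Pairwise learning via stagewise training in proximal setting. arXiv:2208.04075, 2022.

[2] L. Bottou and O. Bousquet. The tradeoffs of large scale learning. NIPS, 2007.

[3] H. Daneshmand, A. Lucchi and T. Hofmann. Starting small: learning with adaptive sample sizes. ICML, 2016.

[4] A. Mokhtari and A. Ribeiro. First-order adaptive sample size methods to reduce complexity of empirical risk minimization. NIPS, 2017.

[5] B. Gu, Z. Huo and H. Huang. Scalable and efficient pairwise learning to achieve statistical accuracy. AAAI, 2019.

[6] Z. Yang, Y. Lei, P. Wang, T. Yang and Y. Ying. Simple stochastic and online gradient descent algorithms for pairwise learning. NeurIPS, 2021.

[7] N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. NIPS, 2011.

[8] K. Gatmiry, J. Schneider and S. Jegelka. Computing optimal regularizers for online linear optimization. Preprint, 2024.

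[9] B. Bullins, C. Guzmán, D. Martínez-Rubio and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

[10] N. Cesa-Bianchi and O. Shamir. Efficient online learning via randomized rounding. NIPS, 2011.

[11] A. Rakhlin, O. Shamir and K. Sridharan. Relax and randomize: from value to algorithms. NIPS, 2012.

[12] D. Foster, A. Rakhlin and K. Sridharan. ZigZag: a new approach to adaptive online learning. COLT, 2017.

[13] M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. ICML, 2013.

[14] G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.

[15] E. Hazan and H. Luo. Variance-reduced and projection-free stochastic optimization. ICML, 2016.

[16] A. Yurtsever, S. Sra and V. Cevher. Conditional gradient methods via stochastic path-integrated differential estimator. ICML, 2019.

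[17] G. Négiar et al. Stochastic Frank-Wolfe for constrained finite-sum minimization. ICML, 2020.

[18] A. Beznosikov, D. Dobre and G. Gidel. Sarah Frank-Wolfe: methods for constrained optimization with best rates and practical features. ICML, 2024.

[19] K. Thekumparampil, P. Jain, P. Netrapalli and S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method. NeurIPS, 2020.

[20] H. Asi, V. Feldman, T. Koren and K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. ICML, 2021.

[21] Y. Carmon, Y. Jin, A. Sidford and K. Tian. Variance reduction for matrix games. NeurIPS, 2019.

[22] M. Cohen, Y. T. Lee and Z. Song. Solving linear programs in the current matrix multiplication time. STOC, 2019.

[23] J. van den Brand, Y. T. Lee, A. Sidford and Z. Song. Solving tall dense linear programs in nearly linear time. STOC, 2020.

[24] J. van den Brand et al. Bipartite matching in nearly-linear time on moderately dense graphs. FOCS, 2020.

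[25] Y. P. Liu, R. Peng, C. Tang, A. Weng and J. Yang. Adaptive matrix sparsification and applications to empirical risk minimization. arXiv:2512.02003, 2025.

[26] S. Clémençon, G. Lugosi and N. Vayatis. Ranking and empirical minimization of U-statistics. Annals of Statistics, 2008.

[27] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

## Appendix

### A. Preliminaries

We use the following standard facts; see [27] for (F1), (F2) and Khintchine's inequality.

**(F1) Symmetrization and contraction.** For independent pairs $(x_i,\varphi_i)$ with $G$-Lipschitz $\varphi_i$, put $X_i(w)=\varphi_i(\langle x_i,w\rangle)$. For either sign,
$$\mathbb E\sup_{w\in K}\pm\sum_i\big(X_i(w)-\mathbb EX_i(w)\big)\le2\,\mathbb E\sup_{w\in K}\sum_i\sigma_iX_i(w)\le G\,\mathbb E\Big\|\sum_i\sigma_ix_i\Big\|_K .$$
The first inequality holds for any independent integrable random functions. The second holds without independence of the pairs.

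**(F2) Coefficient contraction.** If $|a_i|\le a_i'$ for all $i$, then $\mathbb E\|\sum\sigma_ia_ix_i\|_K\le\mathbb E\|\sum\sigma_ia_i'x_i\|_K$.

**(F3) Khintchine's inequality.** $\mathbb E|\sum\sigma_ia_i|\ge(\sum a_i^2/2)^{1/2}$.

**(F4) Gaussian norm concentration.** Let $\Theta$ have $k$ rows and independent $N(0,1/k)$ entries. For fixed $z\ne0$ and $0<\eta<1$, the ratio $\|\Theta z\|_2^2/\|z\|_2^2$ lies in $[e^{-\eta},e^\eta]$ except with probability $2e^{-ck\eta^2}$, for an absolute $c>0$.

Until Appendix G we take $G=1$. The parameter choices give $\ell\ge20$ and $\varepsilon/(2\ell)<\mu_S\le\varepsilon/\ell$. Hence
$$T_S\le16\ell^2B^2/\varepsilon^2,\qquad1+\log_2T_S\le\ell,\qquad S+1\le\ell,\qquad J+1\le\ell. \tag{4}$$
By (1), $\langle x_i,w\rangle\in\mathcal J_i$ for all $w\in K$, so $|r_i(w)|\le2B\sqrt n$. Since $\ln(1+2B\sqrt n/\mu_S)\le\ell$, every stage satisfies
$$0\le H-F_\mu\le\mu\ell\quad\text{on }K. \tag{5}$$

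### B. Proofs of Lemmas 1 and 2

*Lemma 1.* For $a$ in the interior of $\mathcal J_i$, we have $\Pr(y_i^\circ\le a)=(1+\varphi_i'(a))/2$. The right derivative of $a\mapsto\mathbb E|a-y_i^\circ|$ is therefore $\varphi_i'(a)$. So this function differs from $\varphi_i$ by a constant on $\mathcal J_i$.

Let $H^\circ$ be defined like $H$, with $y_i^\circ$ in place of $y_i$. Then $\mathbb EH^\circ=R_n+c$ on $K$ for a constant $c$, and $|H-H^\circ|\le\varepsilon$. If $w^*$ minimizes $R_n$, then
$$R_n(\hat w)-R_n(w^*)\le\sup_K(R_n+c-H^\circ)+\big[H(\hat w)-\min H+2\varepsilon\big]+\big[H^\circ(w^*)-R_n(w^*)-c\big].$$
The first term has expectation at most $W(1)$ by (F1). The last has expectation zero. ∎

*Lemma 2.* Put $b=\mu+|r|$ and $\Delta=|r'-r|$.

(a) If $rr'\ge0$, the difference equals $\mu\Delta/(b(\mu+|r'|))\le\rho$. Otherwise $\Delta=|r|+|r'|$, and the difference is $|r|/b+|r'|/(\mu+|r'|)$. The first term is at most $\rho$. The second is at most $\Delta/(\mu+\Delta)\le\rho$.

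(b) We have $\chi'=1/(\mu+|\cdot|)$. At distance $\tau$ from $r$, the denominator lies between $b-\tau$ and $b+\tau$. Integration gives $|\chi(r')-\chi(r)|\ge\ln(1+\rho)$, and also $|\chi(r')-\chi(r)|\le-\ln(1-\rho)$ when $\rho<1$. Now use $\ln(1+\rho)\ge\frac12\min\{1,\rho\}$, and $-\ln(1-\rho)\le2\rho$ for $\rho\le1/2$. For $\rho>1/2$ the upper bound is trivial.

(c) By Taylor's formula, the left side is at least
$$\int_0^\Delta\frac{\mu(\Delta-\tau)}{(b+\tau)^2}\,d\tau=\mu\big(\rho-\ln(1+\rho)\big)\ge\frac{\mu\rho^2}{2(1+\rho)}\ge\frac\mu4\min\{1,\rho^2\}.$$
Apply (b). ∎

### C. Proof of Proposition 1

**The stored scales are accurate.** Consider the moment when $I_{t,m}$ is drawn. Put $t'=t-1$ if $m=1$, and $t'=t$ otherwise. In both cases $t'\in\{t-m,t\}$.

Fix $i$, and let $\tau\le t'$ be the last time at which $b_i$ was set. Partition $(\tau,t-1]$ into dyadic intervals, with at most two of each length. If $t'=t>\tau$, add the interval $(t-1,t]$. By (4), this partitions $(\tau,t']$ into at most $2\ell$ dyadic intervals.

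Each of these intervals has already been used for a draw, with the present value of $b_i$, and $i$ was not selected. In those draws $\pi_i<1$, so $|z_i|<\kappa^{-1/2}$. Therefore
$$|r_i(w_{t'})-r_i(w_\tau)|\le2\ell\kappa^{-1/2}b_i\le b_i/2.$$
It follows that $\mu+|r_i(w_{t'})|\in[b_i/2,\,3b_i/2]$. Applying Lemma 2(a) and (b) at the endpoint $t'$ gives
$$|c_i|\le4|z_i|,\qquad\min\{1,|z_i|\}\le3\operatorname{dist}(r_i(w_t),r_i(w_{t-m})). \tag{6}$$
Since $\pi_i\le\kappa m/T+\kappa\min\{1,z_i^2\}$, inequality (3) follows.

**The error of one increment.** Condition on everything before the draw of $I_{t,m(t)}$, and let $\eta_i$ indicate that $i$ is selected. The error added at time $t$ is
$$\xi_t=\frac1n\sum_{i:\pi_i<1}(\eta_i-\pi_i)\frac{c_i}{\pi_i}x_i .$$
Symmetrization gives
$$\mathbb E\|\xi_t\|_K\le\frac2n\,\mathbb E\Big\|\sum_{i:\pi_i<1}\sigma_i\eta_i\frac{c_i}{\pi_i}x_i\Big\|_K .$$
By (4), these indices have $\pi_i\ge\kappa/T_S\ge\varepsilon^2/B^2$. Split them into groups according to $q/2<\pi_i\le q$, where $q=2^{-j}$ and $0\le j\le J$.

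Within one group, $\kappa z_i^2\le\pi_i$, so (6) gives
$$\frac{|c_i|}{\pi_i}\le\frac4{\sqrt{\kappa\pi_i}}\le\frac{4\sqrt2}{\sqrt{\kappa q}}.$$
Take independent Bernoulli$(q)$ variables $\delta_1,\dots,\delta_n$, coupled so that $\eta_i\le\delta_i$ in this group. By (F2), the expected seminorm of the group's sum is at most $4\sqrt2\,nW(q)/\sqrt\kappa$. Summing over the groups,
$$\mathbb E\|\xi_t\|_K\le\frac{12}{\sqrt\kappa}\sum_{j=0}^JW(2^{-j})\le\frac{3\overline W}\ell .$$

Finally, $g_t-\nabla f_\mu(w_t)$ is the sum of the errors $\xi_u$ along the chain $t,\ t-m(t),\dots$, stopped before $0$. This chain has one term for each nonzero binary digit of $t$, hence at most $\ell$ terms. Thus $\mathbb E\,e_t\le3\overline W$. ∎

### D. Proof of Proposition 2

**Data structure.** Take a balanced binary tree with leaves $1,\dots,n$, and identify each node with its set of leaves. The depth is at most $\ell$. Draw a $k\times n$ matrix $\Theta$ as in (F4), with columns $\Theta_i$ and $k=C_0\ell^3$ for a large constant $C_0$. At each node $v$, store
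$$M_v=\sum_{i\in v}\Theta_ix_i^\top/b_i .$$
Building the tree from the leaves takes $O(nk)$ vector operations. Changing one scale takes $O(k\ell)$.

For a draw, put $\lambda_i=\kappa m/T+\kappa z_i^2$ and $\lambda_v=\sum_{i\in v}\lambda_i$. We can compute
$$\tilde\lambda_v=\kappa m|v|/T+\kappa\|M_v(w_t-w_{t-m})\|_2^2$$
with $O(k)$ vector operations. Call the draw *good* if $|\ln(\tilde\lambda_v/\lambda_v)|\le1/(4\ell)$ at every node.

**Sampling.** Starting from the root, expand every internal node reached that has $\tilde\lambda_v\ge1/4$. The nodes reached but not expanded partition $\{1,\dots,n\}$. Treat them as follows.

- At a leaf $i$, compute $\pi_i$ exactly and select $i$ with that probability.
- At an internal node $v$, start a Poisson$(4\tilde\lambda_v)$ number of independent downward walks. Each walk chooses a child with probability proportional to its value of $\tilde\lambda$.

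By Poisson splitting, the numbers of walks ending at different leaves are independent Poisson variables. The mean $\hat\lambda_i$ at leaf $i$ can be computed along the path to $i$. Select each leaf that was hit, independently, with probability $\min\{1,\pi_i/(1-e^{-\hat\lambda_i})\}$.

Suppose the draw is good. Below an unexpanded internal node we have $\pi_i=\lambda_i<1/2$. Each branching probability is at least $e^{-1/(2\ell)}$ times its value under $\lambda$. Hence
$$\hat\lambda_i\ge4e^{-1/(4\ell)}e^{-1/2}\lambda_i\ge2\lambda_i .$$
Since $1-e^{-2a}\ge a$ on $[0,1/2]$, no acceptance probability is truncated. The selected set therefore has exactly the law (2).

**Cost.** In a good draw, an expanded node has $\lambda_v\ge1/8$, and so $\sum_{i\in v}\pi_i\ge1/8$. Thus at most $8\sum_i\pi_i$ nodes are expanded at each depth. The expected number of walks is at most $8\sum_i\pi_i$. Including the refresh, the expected cost is $O(k\ell(1+\sum_i\pi_i))$.

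In any draw, good or not, there are at most $2n$ nodes and at most $n$ walks in expectation. The expected cost is then $O(nk\ell)$.

**Adaptivity.** For each fixed $\Theta$, a good draw has the exact conditional law. We can therefore couple the implemented run with an exact run until the first draw that is not good. The law of the exact run does not depend on $\Theta$, so under this coupling its queries and scales are independent of $\Theta$.

The exact run makes at most $2\sum_sT_s\le2^{\ell+1}$ draws, and the tree has at most $2^\ell$ nodes. By (F4) and a union bound, all its draws are good with probability at least $1-2^{-4\ell}$ when $C_0$ is large enough. ∎

### E. Proof of Proposition 3

Fix a stage. Write $f=f_\mu$, $F^*=\min F_\mu$ and $v_t=\mathcal O(g_t)$. For the analysis, define
$$\omega_0=\Omega(w_0),\qquad\omega_{t+1}=(1-\gamma)\omega_t+\gamma\Omega(v_t),\qquad\Phi_t=f(w_t)+\omega_t,$$
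$$\Gamma_t=\max_{v\in K}\{\langle\nabla f(w_t),w_t-v\rangle+\omega_t-\Omega(v)\}.$$
Convexity of $\Omega$ gives $\Phi_t\ge F_\mu(w_t)$. Convexity of $f$ gives $\Gamma_t\ge\Phi_t-F^*\ge0$.

By the definition of the oracle, $v_t$ attains the maximum defining $\Gamma_t$ up to an error $e_t$. Also $\psi_\mu''\le1/\mu$ and $\gamma B^2/(2\mu)=\mu/4$. With (1), this gives the descent inequality
$$\Phi_{t+1}\le\Phi_t-\gamma\Gamma_t+\gamma\bar e_t,\qquad\bar e_t:=e_t+\mu/4. \tag{7}$$
Summing (7),
$$\gamma\sum_{t<T}\Gamma_t\le\Phi_0-F^*+\gamma\sum_{t<T}\bar e_t. \tag{8}$$

Now let $u\le t$. The point $(w_t,\omega_t)$ is a convex combination of $(w_u,\omega_u)$ and the points $(v_q,\Omega(v_q))$ for $u\le q<t$. The latter have total weight at most $\gamma(t-u)$. By the definition of $\Gamma_u$,
$$\langle\nabla f(w_u),w_u-w_t\rangle+\omega_u-\omega_t\le\gamma(t-u)\Gamma_u .$$
Combine this with Lemma 2(c), and then with (7):
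$$\begin{aligned}\frac\mu{16}Q(t,u)&\le f(w_t)-f(w_u)-\langle\nabla f(w_u),w_t-w_u\rangle\\&\le\Phi_t-\Phi_u+\gamma(t-u)\Gamma_u\\&\le\gamma\sum_{q=u}^{t-1}\bar e_q+\gamma(t-u)\Gamma_u .\end{aligned} \tag{9}$$

The gap $\Gamma_u$ may be large at the endpoints of the blocks, so we average over other starting times. For $j\ge2$ and $(j-2)m\le u<(j-1)m$, the triangle inequality for $\sqrt Q$ and (9) give
$$Q(jm,(j-1)m)\le2Q(jm,u)+2Q((j-1)m,u)\le\frac{64\gamma}\mu\Big(\sum_{q=(j-2)m}^{jm-1}\bar e_q+2m\Gamma_u\Big).$$
Average over the $m$ choices of $u$, and sum over $j\ge2$. The result is at most
$$\frac{128\gamma}\mu\sum_{q<T}(\bar e_q+\Gamma_q).$$
The first block contributes at most $1$, because $Q\le1$. Now apply (8), using $\Phi_0=F_\mu(w_0)$ and $\gamma T=2$. ∎

### F. Proofs of Theorems 1 and 2

First consider exact draws.

**Accuracy.** Let $\Delta_s$ be the expected value of $H(w)-\min H$ at the start of stage $s$, and let $\Delta_{S+1}$ refer to the output. The initial point minimizes $\Omega$, so (1) gives $\Delta_0\le B$.

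Use $\Gamma_t\ge\Phi_t-F^*$ in (7), together with $(1-\gamma)^T\le1/4$ and Proposition 1. This gives
$$\mathbb E[F_\mu(w_T)-F^*]\le\tfrac14\,\mathbb E[F_\mu(w_0)-F^*]+3\overline W+\mu/4.$$
By (5),
$$\Delta_{s+1}\le\tfrac14\Delta_s+\tfrac32\mu_s\ell+3\overline W.$$
Induction yields
$$\Delta_s\le6\mu_s\ell+4\overline W\qquad(0\le s\le S+1). \tag{10}$$
In particular, $\Delta_{S+1}\le3\varepsilon+4\overline W$. By Lemma 1, the expected excess empirical risk is at most $5\varepsilon+4\overline W+W(1)$.

**Sample counts.** In stage $s$, (5) and (10) give $\mathbb E[F_\mu(w_0)-F^*]\le7\mu\ell+4\overline W$. Propositions 1 and 3, with $\mu>\varepsilon/(2\ell)$, then show that for every $m$,
$$\mathbb E\sum_jQ(jm,(j-1)m)=O\big(\ell(1+\overline W/\varepsilon)\big).$$
By (3), the expected total of $\sum_i\pi_i$ over all draws of length $m$ in one stage is $O(\kappa\ell n(1+\overline W/\varepsilon))$. There are at most $\ell$ lengths and $\ell$ stages. The overall total is therefore $O(\ell^7n(1+\overline W/\varepsilon))$.

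By (4), the number of draws and the number of oracle calls are both $O(\ell^2B^2/\varepsilon^2)$. Proposition 2 converts these counts into the bound of Theorem 2. Bisection, the initial gradients and the building of the trees fit within that bound.

**Failure of the coupling.** In any run, $\pi_i\ge1/T$ and $|c_i|\le2$. Hence $g_t=\frac1n\sum_i\beta_ix_i$ with $|\beta_i|\le1+2\ell T_S$, and (1) gives $\|g_t\|_K\le B(1+2\ell T_S)$.

Every oracle answer satisfies $\Omega(v_t)\le\min\Omega+\|g_t\|_K$. The output is a convex combination of oracle answers, so
$$R_n(\hat w)-\min R_n\le B(2+2\ell T_S)\le2^{3\ell}\varepsilon$$
in every run. A failure has probability at most $2^{-4\ell}$, so it adds at most $\varepsilon$ to the expected error. It adds $O(2^{-4\ell}n\ell^4T_S)=O(n)$ to the expected cost. This proves both theorems. ∎

### G. Proof of Theorem 3

Let $N$ be Binomial$(n,p)$, and interpret $NV_N$ as zero when $N=0$. Jensen's inequality gives, for every $p\in(0,1]$,
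$$\mathbb E\,W(p)=\frac{\mathbb E[NV_N]}{n\sqrt p}\le\frac{A(pn)^{1-\alpha}}{n\sqrt p}=p^{1/2-\alpha}\varepsilon\le\varepsilon. \tag{11}$$
Hence $\mathbb E\overline W\le\varepsilon$.

By (F3), condition (1) holds whenever $B\ge\sqrt{2n}\,W(1)$. Call this event $\mathcal E$. It depends only on the sample, and Markov's inequality gives $\Pr(\mathcal E^c)\le\sqrt2/30<1/20$.

Let $w^*$ minimize $R$, and let $D=R-R_n$ on $K$. Then
$$R(\hat w)-R(w^*)\le\big[R_n(\hat w)-\min R_n\big]+\big[\sup_KD-D(w^*)\big].$$
The last bracket is nonnegative, and its expectation is at most $GV_n\le G\varepsilon$ by (F1). Theorem 1 therefore gives
$$\mathbb E\big[(R(\hat w)-\min R)\mathbf 1_{\mathcal E}\big]\le12G\varepsilon.$$
Here $\ell=O(\log n)$ and $B^2/\varepsilon^2=900n$. By Theorem 2, the number of vector operations, multiplied by $\mathbf 1_{\mathcal E}$, has expectation $O(n\log^{11}n)$. Apply Markov's inequality to each of these two quantities with failure probability $1/40$. The number of oracle calls is deterministic. ∎

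### H. Proof of Corollary 1

The features of the chosen pairs consist of $n$ independent negatives and $n/n_+$ copies of the positive sample. Apply the triangle inequality across these groups, and then the calculation (11) within each. Since $n\ge n_-/2$,
$$\mathbb E\,W(p)\le A_+n_+^{-\alpha}+A_-n^{-\alpha}\le\varepsilon.$$

Let $\overline R$ be the conditional expectation of $R_n$ given the positives. Under this conditioning the pairs are independent, so (F1) gives
$$\mathbb E\sup_K\pm(R_n-\overline R)\le G\,\mathbb E\,W(1)\le G\varepsilon.$$

Next symmetrize $\overline R-R$ over the positives. Move the expectation over a single fresh negative $x^-$ outside the supremum, and apply contraction. This gives
$$\mathbb E\sup_K\pm(\overline R-R)\le\frac G{n_+}\,\mathbb E\Big\|\sum_{i=1}^{n_+}\sigma_i(x_i^+-x^-)\Big\|_K\le G\Big(V_{n_+}^++\frac{V_1^-}{\sqrt{n_+}}\Big).$$
Consequently,
$$\mathbb E\sup_K\pm(R_n-R)\le G\big(2\varepsilon+V_1^-/\sqrt{n_+}\big).$$

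The function $R_{\rm all}$ is the average of $R_n$ over all permutations of the negatives. By Jensen's inequality, the same bound holds for $D_{\rm all}=R_{\rm all}-R$. This gives the stated risk bound for the exact minimizer of $R_{\rm all}$. Moreover,
$$R_{\rm all}(\hat w)-\min R_{\rm all}\le R(\hat w)-\min R+\sup_KD_{\rm all}-\inf_KD_{\rm all}.$$
Now repeat the argument of Appendix G, applying Markov's inequality to the sum of the two excess risks. ∎
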